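# When Are Scale Transformation Models Nested?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of a new risk factor is usually judged by fitting a survival model with and without it. Heller and Devlin (2024) observed that the reduced model in this comparison is generally misspecified. A natural remedy is to give every model its own unspecified error distribution and time transformation. We determine when this remedy works. Consider three or more prognostic factors with a positive density, and errors with regular tails. Then all submodels can be scale transformation models only if every non-normal factor is independent of all the others and the remaining factors are jointly normal. This condition is also sufficient. It is already forced by the models that omit at most two factors, and neither the number two nor the number three can be lowered. In particular, the probit model with normal factors is the only such model that keeps its error distribution. We also characterize the populations in which the projected risk index of Heller and Devlin loses no information: they arise from independent factors by selection on the risk index.

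## 1 Introduction

A new biomarker is commonly assessed by comparing the concordance probabilities of two survival models, an enhanced model that contains the marker and a reduced model that does not. In a metastatic prostate cancer trial, Heller and Devlin (2024) found that proportional hazards was adequate when circulating tumor cells and testosterone were included, and failed when they were left out. They traced this to a general feature of scale transformation models: an omitted factor joins the error term and alters its distribution. They noted the probit model with normal factors as an exception, and replaced the reduced model with a projection of the enhanced model.

The loss of proportional hazards under omission has long been recognized (Gail et al., 1984; Struthers and Kalbfleisch, 1986; Ford et al., 1995). Exceptions are known for a single omission. Proportional hazards survives a positive stable frailty (Hougaard, 1986) and certain covariate-dependent frailties built from Lévy processes (Aalen and Hjort, 2002). The logistic link survives a bridge distribution (Wang and Louis, 2003).

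These results concern a prescribed error distribution, but the analyst need not prescribe one. Rank methods leave both the error and the time transformation unspecified (Khan and Tamer, 2007), and an omitted factor that is independent of the others then does no harm (Keiding et al., 1997). In practice risk factors are dependent. Since each reduced model now contains two free functions, one may hope that they absorb the dependence. Sometimes they do: Section 4 gives dependent non-normal factors for which every single omission is absorbed by a nonlinear change of the time transformation.

The question addressed here is which populations allow all submodels to be correct, when no error distribution is fixed in advance. The answer resembles the theorem of Darmois (1953) and Skitovich (1953), in which independence of linear forms forces normality. The closest nonlinear result known to us is the identifiability theorem of Zhang and Hyvärinen (2009). It compares two factorizations of one density, which leads to a differential equation. Nested models are instead related by integration, and the main work here is to prove that their time transformations must agree up to location and scale.

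## 2 Scale Transformation Models and the Concordance Probability

Let $T$ be the survival time and let $\boldsymbol X=(X_1,\dots,X_p)$ contain all the risk factors, conventional and new. The enhanced scale transformation model (Cheng et al., 1995) is

$$m(T)=-\boldsymbol\beta^T\boldsymbol X+\epsilon, \tag{1}$$

where $m$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\epsilon$ is independent of $\boldsymbol X$ with distribution function $F$. Extreme value, logistic and normal errors give the proportional hazards, proportional odds and probit models.

The submodel retaining the factors in a set $A$ is called *correct* if

$$m_A(T)=-\boldsymbol b_A^T\boldsymbol X_A+\epsilon_A \tag{2}$$

for some increasing bijection $m_A$, some vector $\boldsymbol b_A$, and some error $\epsilon_A$ independent of $\boldsymbol X_A$. No relation between the errors or the transformations of different models is assumed.

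The concordance probability of a risk score $s$ at horizon $\tau$ is

$$\kappa(s;\tau)=\Pr[s(\boldsymbol X)>s(\boldsymbol X')\mid T<T',\ T<\tau],$$

where primes denote an independent patient and ties count one half. If the survival curves given $\boldsymbol X_A$ are ordered by a score, that score ranks every pair in its more probable order. It therefore maximizes $\kappa$ among functions of $\boldsymbol X_A$ (see Nowak-Vila et al., 2023). Hence, when (1) and (2) both hold, the difference of their concordance probabilities is exactly the discrimination lost by omitting the other factors.

Two kinds of tail are allowed for the errors. The left tail of $F$ is *exponential*, with rate $0<\rho<\infty$, if

$$\lim_{u\to-\infty}\frac{F(u+h)}{F(u)}=e^{\rho h}\ \text{ for all } h,\qquad F(u+h)\le Ce^{\rho h}F(u)\ \text{ for all } u \text{ and } h\ge0 .$$

It is *rapid* if the reversed hazard $F'/F$ is eventually monotone and tends to infinity as $u\to-\infty$. The right tail is classified by applying these definitions to $1-F(-u)$. The following conditions are used.

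**(C1)** $\boldsymbol X$ has a continuous, strictly positive density $f$ on $\mathbb R^p$.

**(C2)** No coefficient is zero in any model under consideration.

**(C3)** The error of each such model has a continuous positive density, and each of its tails is exponential or rapid.

**(C4)** If both tails of the enhanced error $F$ are rapid, its hazard $\lambda$ satisfies $\lambda(u+h)/\lambda(u)\to1$ as $u\to\infty$ for every $h$, and its reversed hazard does the same as $u\to-\infty$.

Condition (C3) holds for every positive log-concave density, and any tail with $F(u)\sim Ce^{\rho u}$ is exponential. The shape of the error is otherwise free. Condition (C4) concerns only the enhanced model. It holds for the probit model and is vacuous for proportional hazards, proportional odds and the Pareto family.

## 3 Omitting Factors from the Enhanced Model

*3.1 Error Distribution Unknown*

Call $\boldsymbol X$ *normal-independent* if there is a set $J$, possibly empty, such that $\boldsymbol X_J$ is multivariate normal and the vector $\boldsymbol X_J$ and the individual factors $X_j$, $j\notin J$, are mutually independent.

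**Theorem 1:**
Assume the enhanced model (1), condition (C1), and $p\ge3$.

(a) Suppose that every model omitting at most two factors is correct, and that these models satisfy (C2)–(C4). Then $\boldsymbol X$ is normal-independent, and the transformation of each of these models is an affine function of $m$.

(b) Conversely, if $\boldsymbol X$ is normal-independent, every submodel is correct with $m_A=m$.

The criterion involves only the risk factors. Under the stated conditions, one skewed factor that is correlated with another shows that some submodel is wrong, whatever the outcome data and whatever errors and transformations are tried.

The theorem is derived in the Supplementary Material in three stages. First, the single omissions force the density of the factors into a product form. Next, a non-affine change of transformation is shown to be an integral against a limiting measure determined by the tail of the omitted factor. This measure plays the role of the Lévy measure in Aalen and Hjort (2002). Finally, two factors are omitted in both possible orders, and the resulting representations are shown to be incompatible.

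*3.2 Error Distribution Known*

When a single error distribution is used throughout, Theorem 1 shows that the exception noted by Heller and Devlin is the only one.

**Theorem 2:**
Under the assumptions of Theorem 1(a), suppose that the errors of those models have the same distribution up to location and scale. Then $\epsilon$ is normal and $\boldsymbol X$ is multivariate normal.

*3.3 Projection Approach*

The projection method does not fit (2). It uses the concordance probability of $\boldsymbol\beta_A^T\boldsymbol X_A$, where $\boldsymbol\beta_A$ is the subvector of the enhanced coefficients. Call this index *sufficient* if the distribution of $T$ given $\boldsymbol X_A$ depends only on it.

**Theorem 3:**
Assume $p\ge3$ and that the enhanced model satisfies (C1)–(C3). The projected index is sufficient for every single omission if and only if

$$f(\boldsymbol x)=W(\boldsymbol\beta^T\boldsymbol x)\prod_{j=1}^p Q_j(x_j) \tag{3}$$

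for positive continuous functions $W,Q_1,\dots,Q_p$. In that case it is sufficient for every $A$. If the $Q_j$ are also log-concave, it maximizes $\kappa(\cdot\,;\tau)$ among all functions of $\boldsymbol X_A$, for every $\tau$.

Densities of the form (3) arise when factors are independent in a source population and patients enter the study with a probability that depends on their risk index.

## 4 Examples

*Sharpness of Theorem 1.* Let $V_j=e^{X_j}$ be independent positive stable variables with $\mathbb E e^{-sV_j}=\exp(-s^{\alpha_j})$ and $0<\alpha_j<1$, as in Hougaard (1986). Let the hazard be $e^R$, where $R=\sum_jX_j$. Restrict attention to the patients alive at a time $t_0>0$, and restart the clock. Their factors have density proportional to $\exp(-t_0e^{r})\prod_jQ_j(x_j)$, where $r=\sum_jx_j$ and $Q_j$ is the original density of $X_j$.

The mixed derivatives of the log density equal $-t_0e^r$. They are not constant, so the factors are not normal-independent. Nevertheless,

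$$\Pr(T>t\mid \boldsymbol X_{-j})=\exp\left[-\{(t+t_0)^{\alpha_j}-t_0^{\alpha_j}\}\,e^{\alpha_j(R-X_j)}\right].$$

Every single omission therefore gives a proportional hazards model, with a transformation that is not affine in $\log t$. Thus Theorem 1(a) fails if only single omissions are examined, and it fails for $p=2$.

*Projection exact, nesting impossible.* Repeat this construction with $p\ge3$ independent normal factors. The survivors are again not normal-independent, so the models omitting at most two factors cannot all be correct under (C2)–(C4). Their density has the form (3) with log-concave $Q_j$. The projection method therefore gives exactly the discrimination lost by omitting any set of factors.

*Nesting exact, projection misleading.* Let $X_1,X_2,U,\epsilon$ be independent standard normal variables, and let the new factor be $X_3=U-2X_2$. Take $\boldsymbol\beta=(1,1,1)$ and $\tau=\infty$. A linear score whose correlation with $-m(T)$ is $\varrho$ has concordance probability $1/2+\pi^{-1}\arcsin\varrho$. This gives

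- $5/6$ for the enhanced index,
- $3/4$ for the correct reduced index $X_1-X_2$,
- $1/2$ for the projected index $X_1+X_2$.

The discrimination lost by omitting $X_3$ is $1/12$, whereas the projection method reports $1/3$.

## 5 Discussion

Leaving the error distribution unspecified repairs the non-nesting of scale transformation models when the factors are independent or jointly normal. Theorem 1 shows that, under (C1)–(C4), it repairs nothing beyond combinations of these two cases. A free time transformation can absorb each single omission, but it cannot absorb the double omissions as well.

The nested and projection approaches are exact in different populations. Projection accommodates dependence created by selection on risk, as in a cohort of survivors. Nested models accommodate correlation among normal factors, where projection can overstate the impact of a marker.

Further covariates of any type, such as a treatment indicator, may be kept in every model. Theorem 1(a) then applies conditionally on them. If all error distribution functions extend to bounded analytic functions in a strip about the real axis, as the three standard ones do, correctness up to a finite horizon is enough. The identities (S.1) below then extend by analytic continuation.

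The results have limits. They do not cover bounded factors, heavy-tailed errors, or a different coding of the factors in each model. They also concern exact specification and do not measure the size of a misspecification. A quantitative form of Theorem 1 remains open.

---

# Supplementary Material

## S1 Preliminary Results

Rescale the factors so that $\boldsymbol\beta=(1,\dots,1)$, and put $R=\sum X_j$, $r=\sum x_j$ and $L=\log f$. Derivatives of continuous functions are taken in the sense of distributions. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

From here on, subscripts on models list the *omitted* factors. Thus $m_1$, $F_1$ and $\theta_1(\boldsymbol x)$ are the transformation, error distribution and linear index of the model without $X_1$. When $m$ appears as an argument, it is a real variable.

A *nesting* is an identity

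$$\int F(m+r)\,P_\theta(dr)=G(\psi(m)+\theta),\qquad m,\theta\in\mathbb R, \tag{S.1}$$

in which $F$ and $G$ satisfy (C3), $\psi$ is an increasing bijection of $\mathbb R$, and each $P_\theta$ is a probability measure.

The left side is the distribution function of $\epsilon-R$, with $R\sim P_\theta$ independent of $\epsilon\sim F$. By (C3), $\epsilon$ has an exponential moment, so its characteristic function has only isolated zeros. Hence the left side determines $P_\theta$. If such left sides converge to a distribution function, the measures are tight and therefore converge weakly. In particular, (S.1) extends from almost all $\theta$ to all $\theta$, and $P_\theta$ is weakly continuous in $\theta$.

If a model and one of its submodels are both correct, conditioning gives a nesting. Here $P_\theta$ is the law of the larger model's index given the factors of the smaller model, and $\psi$ maps the larger model's transformation to that of the smaller.

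**Lemma 1.** In a nesting:

(a) $\psi$ is affine if and only if, for some $\omega\neq0$, $P_\theta$ is $P_0$ shifted by $\omega\theta$ for all $\theta$.

(b) If a tail of $F$ is exponential, so is the same tail of $G$.

(c) If both tails of $G$ are rapid and $F$ satisfies (C4), then $\psi$ is affine.

*Proof.* (a) By uniqueness of $P_\theta$, the shift property is equivalent to $\psi(m+\omega\theta)=\psi(m)+\theta$.

(b) For the left tail, (S.1) gives $G(\psi(1)+\theta)\le Ce^{\rho}G(\psi(0)+\theta)$ for all $\theta$. This excludes a rapid tail. The right tail is symmetric.

(c) By (b), both tails of $F$ are rapid. Take equally spaced points $t_0<t_1<t_2$, write $\psi_i=\psi(t_i)$, and put

$$a_i(r)=\log\frac{1-F(t_{i-1}+r)}{1-F(t_i+r)},\qquad B_i=\log\frac{1-G(\psi_{i-1}+\theta)}{1-G(\psi_i+\theta)},\qquad i=1,2.$$

By (C4), for each $\eta>0$ we have $a_2(r)\le(1+\eta)a_1(r)+C_\eta$ for all $r$. Under the probability measure proportional to $\{1-F(t_1+r)\}P_\theta(dr)$, identity (S.1) gives $\mathbb Ee^{a_1}=e^{B_1}$ and $\mathbb Ee^{-a_2}=e^{-B_2}$. Two applications of Jensen's inequality yield

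$$B_2\le \mathbb Ea_2\le(1+\eta)\mathbb Ea_1+C_\eta\le(1+\eta)B_1+C_\eta .$$

Let $\lambda_\theta$ be the hazard of $G$ at $\psi_1+\theta$. For large $\theta$, monotonicity of the hazard gives $B_2\ge(\psi_2-\psi_1)\lambda_\theta$ and $B_1\le(\psi_1-\psi_0)\lambda_\theta$. Divide by $\lambda_\theta$, let $\theta\to\infty$, and then let $\eta\to0$. This gives $\psi_2-\psi_1\le\psi_1-\psi_0$, so $\psi$ is concave. The left tails show in the same way that $\psi$ is convex. ∎

**Lemma 2.** (a) Suppose the law of $T$ given $\boldsymbol X_{-j}$ depends only on a linear form $\theta_j$. Then

$$\partial_j\partial_{\boldsymbol v}L=0\quad\text{whenever } r(\boldsymbol v)=\theta_j(\boldsymbol v)=0. \tag{S.2}$$

(b) Under the assumptions of Theorem 1(a) with $p=3$, any chosen factor can be labelled 2, and the others 1 and 3, so that

$$f=W(r)\,Q_1(u_1)\,Q_2(u_2)\,\Gamma(x_3),\qquad u_i=x_i+b_ix_3,\qquad r=u_1+u_2+y .$$

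The four functions are positive and continuous, and $y$ is a nonzero multiple of $x_3$. The indices $\theta_1,\theta_2,\theta_{12}$ are nonzero multiples of $y+u_2$, $y+u_1$ and $y$, respectively.

*Proof.* (a) By the uniqueness noted above, the law of $R$ given $\boldsymbol X_{-j}$ depends only on $\theta_j$. Its density is proportional to $f$ along lines in the direction $\boldsymbol e_j$. Thus $L(\boldsymbol x+h\boldsymbol e_j)-L(\boldsymbol x)$ is unchanged by translation along $\boldsymbol v$, almost everywhere and hence everywhere.

(b) Let $\boldsymbol v_j$ span the line $r=\theta_j=0$. Suppose all three were parallel to one vector $\boldsymbol v$. Then (S.2) would make $\partial_{\boldsymbol v}L$ constant, and $f$ would not be integrable. So the labels can be chosen with $\boldsymbol v_1$ not parallel to $\boldsymbol v_2$.

These two vectors span the plane $r=0$, and differentiation along either annihilates $\partial_1\partial_2L$. Hence $\partial_1\partial_2L=H''(r)$ for a distribution $H$. The mixed difference of $L$ with steps $h\boldsymbol e_1$ and $k\boldsymbol e_2$ equals

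$$H(r+h+k)-H(r+h)-H(r+k)+H(r).$$

Averaging over $h$ and $k$ against a smooth compactly supported density shows that $H$ is continuous. Therefore $L=H(r)+A(x_1,x_3)+B(x_2,x_3)$ with $A$ and $B$ continuous.

By (C2), $\boldsymbol v_1$ has a nonzero third coordinate. Choose $b_1$ so that $u_1(\boldsymbol v_1)=0$. Then (S.2) reads $\partial_1\partial_{\boldsymbol v_1}A=0$, so $A$ is a function of $u_1$ plus a function of $x_3$. The same argument applies to $B$, and the factorization follows.

Both $\theta_1$ and $r-u_1=y+u_2$ are nonzero forms in $(x_2,x_3)$ that vanish at $\boldsymbol v_1$, so they are proportional. The same holds for $\theta_2$ and $y+u_1$. Finally, the law of $R$ given $X_3$ depends on $x_3$ only through $y$. Since $\theta_{12}\ne0$, the form $y$ is not zero. ∎

This factorization leads to nestings of a special form. A *product nesting* is an identity

$$\int F(m+r)\,P_y(dr)=G(\psi(m)+cy),\qquad P_y(dr)=\frac{W(r)Q(r-y)}{Z(y)}\,dr, \tag{S.3}$$

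where $c=\pm1$, $W$ and $Q$ are positive and continuous, and $Z(y)$ is the normalizing constant.

If (S.3) holds for almost all $y$, then it holds for all $y$, and $Z$ is finite and continuous. To see this, integrate compactly supported test functions and use the weak continuity of $P_y$. Note also that replacing $(W(r),Q(u))$ by $(W(r)e^{-\gamma r},\,CQ(u)e^{\gamma u})$ leaves $P_y$ unchanged and multiplies $Z(y)$ by $Ce^{-\gamma y}$. We call this a *tilt*.

**Lemma 3.** In a product nesting:

(a) If $\psi$ is affine, then either $\log W$ is affine, or $\log W$ and $\log Q$ are both polynomials of degree exactly two.

(b) If $\log Z$ is affine, so is $\log W$.

(c) If $\log W$ is affine, so is $\psi$.

*Proof.* (a) Put $H=\log W$ and $q=\log Q$. By Lemma 1(a), for some $\omega\ne0$ the sum $H(r+\omega y)+q(r+(\omega-1)y)$ is a function of $r$ plus a function of $y$. Applying $\partial_r\partial_y$ gives

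$$\omega H''(r+\omega y)=(1-\omega)\,q''(r+(\omega-1)y).$$

The two arguments are independent coordinates, so both sides are constant. If $\omega=1$, then $H''=0$. If $\omega\neq1$, the constant is nonzero, because $WQ$ is integrable.

(b) After a tilt, $Z\equiv1$. Multiply (S.3) by $e^{-zy}$, with $cz>0$ small, and integrate over $y$. Tonelli's theorem gives

$$\int e^{zu}Q(u)\,du\int F(m+r)W(r)e^{-zr}dr=e^{cz\psi(m)}\int G(t)e^{-czt}dt<\infty .$$

By uniqueness of Laplace transforms, $F(m+r)W(r)=\Phi(r+c\psi(m))$ for a single function $\Phi$. Letting $m\to\infty$ shows that $W(r)=\lim_{t\to\infty}\Phi(ct)$ for every $r$. So the tilted $W$ is constant.

(c) In this case $P_y$ is $P_0$ shifted by $y$, and Lemma 1(a) applies. ∎

## S2 Non-affine Changes of the Transformation

The next lemma is the central step.

**Lemma 4.** In a product nesting, suppose that $\psi$ is not affine and that the left tail of $G$ is exponential with rate $\rho$. Then $c=1$, and the following hold.

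(a) For some $\ell>0$, the function $\bar Q(u)=\int_{u-\ell}^{u+\ell}Q$ satisfies $\bar Q(u+h)\asymp\bar Q(u)$ as $u\to\infty$. Also $Z(y+h)\asymp Z(y)$ as $y\to-\infty$. Both bounds are uniform in $|h|\le1$.

(b) There is a nonzero locally finite measure $\mu$ that is a vague limit of measures $a_nQ(r-y_n)\,dr$, with $a_n>0$ and $y_n\to-\infty$. For every such $\mu$ and all $m$ and $h$,

$$\int F(m+r+h)\,W(r+h)\,\mu(dr)=a(h)\,e^{\rho\psi(m)},\qquad 0<a(h)<\infty. \tag{S.4}$$

*Proof.*

**Step 1: the low-risk limit.** Put $D(y)=Z(y)G(cy)$ and $\nu_y=P_y/G(cy)$. As $cy\to-\infty$,

$$\int F(m+r)\,\nu_y(dr)\to e^{\rho\psi(m)} .$$

The measures $F(r)\nu_y(dr)$ thus have bounded mass. Every sequence with $cy\to-\infty$ has a subsequence along which they converge weakly on $[-\infty,\infty]$. Write the limit as $F(r)\Pi(dr)$ on $\mathbb R$, with masses $d$ at $-\infty$ and $d'$ at $+\infty$.

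Suppose first that the left tail of $F$ is exponential with rate $\rho_F$. Then $F(m+r)/F(r)$ is continuous in $r\in[-\infty,\infty]$, and

$$e^{\rho\psi(m)}=d\,e^{\rho_Fm}+\int F(m+r)\,\Pi(dr)+d'. \tag{S.5}$$

Letting $m\to-\infty$ gives $d'=0$. The bound $F(m+r)\le Ce^{\rho_Fm}F(r)$ for $m\geq0$ and dominated convergence give

$$d=\lim_{m\to\infty}e^{\rho\psi(m)-\rho_Fm}.$$

Thus $d$ does not depend on the subsequence.

If the left tail of $F$ is rapid, then $F(m+r)/F(m+1+r)\to0$ as $r\to-\infty$. No mass of $F(m+r)\nu_y(dr)$ escapes to $-\infty$, and (S.5) holds with the first term absent and $d'=0$. We set $d=0$ in this case.

Every limit $\Pi$ is nonzero, since otherwise (S.5) would be impossible or would make $\psi$ affine. A diagonal argument therefore gives an $\ell$ with $\liminf\nu_y([-\ell,\ell])>0$. Also $\limsup\nu_y(I)<\infty$ for each bounded interval $I$.

Since $W$ is positive and continuous, $\int_IQ(r-y)\,dr\asymp D(y)$ for each bounded interval $I\supset[-\ell,\ell]$. Comparing $[-\ell,\ell]$ with $[-\ell-1,\ell+1]$, we obtain

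$$\bar Q(-y)\asymp D(y),\qquad D(y+h)\asymp D(y),\qquad Z(y+h)\asymp Z(y), \tag{S.6}$$

as $cy\to-\infty$, uniformly in $|h|\le1$. We also record the bound

$$P_y(r>0)\le G(\psi(0)+cy)/F(0). \tag{S.7}$$

**Step 2: $c=1$.** Suppose $c=-1$, so that the limit is $y\to+\infty$. By (S.6) and (S.7),

$$Z(y)\asymp\int_{y-\ell}^{y+\ell}Z(t)P_t(r\le0)\,dt=\int_{-\infty}^0W(r)\bar Q(r-y)\,dr\asymp\int_{-\infty}^0W(r)D(y-r)\,dr .$$

For $h>0$ let $S_h=\limsup_{y\to\infty} D(y+h)/D(y)$, which is positive and finite by (S.6). The display gives

$$\limsup_{y\to\infty} Z(y+h)/Z(y)\le CS_h,$$

with $C$ independent of $h$. But $Z(y)=D(y)/G(-y)$, so the left side equals $e^{\rho h}S_h$. This is a contradiction for large $h$. Hence $c=1$, and (a) follows from (S.6).

**Step 3: $d=0$.** Suppose $d>0$ and put $\omega=\rho/\rho_F$. By (S.5), after absorbing a constant into the argument of $G$,

$$\psi(m)=m/\omega+\delta(m),\qquad \delta\ge0,\qquad \delta(m)\to0\ \text{ as } m\to\infty .$$

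Taking $m=v-\omega y$ in (S.3) gives

$$\int F(v+r-\omega y)\,P_y(dr)=G\{v/\omega+\delta(v-\omega y)\}\longrightarrow G(v/\omega) \tag{S.8}$$

as $y\to-\infty$. So the law of $r-\omega y$ under $P_y$ converges weakly. There are two cases.

*Case $\omega\ne1$.* Under the product measure $W(r)Q(u)\,dr\,du$, the variable $y=r-u$ has density $Z$, and $r$ given $y$ has law $P_y$. Let $M(n,u)$ be the mass of the square $[n,n+1]\times[u,u+1]$. Tightness of $r-\omega y$ and (S.6) give two facts for all sufficiently negative $k$.

- There are $n_k=\omega k+O(1)$ and $u_k=(\omega-1)k+O(1)$ with $M(n_k,u_k)\gtrsim Z(k)$. Indeed, for a large constant $C$, the region $k\le y\le k+1$, $|r-\omega y|\le C$ has mass of order $Z(k)$ and is covered by boundedly many squares.
- If $n-u=k$, then $M(n,u)\le\eta(|n-\omega k|)\,Z(k)$, where $\eta$ does not depend on $k$ and $\eta(t)\to0$ as $t\to\infty$.

Because the measure is a product,

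$$M(n_k,u_k)\,M(n_{k+K},u_{k+K})=M(n_k,u_{k+K})\,M(n_{k+K},u_k).$$

For the two squares on the right, $n-u$ equals $k+(1-\omega)K+O(1)$ and $k+\omega K+O(1)$. For both, $|n-\omega(n-u)|=\omega|1-\omega|K+O(1)$. These $O(1)$ terms are bounded independently of $K$. Hence, for a large fixed $K$ and all $k$ below some $k_1$, the function $\zeta=\log Z$ satisfies

$$\zeta(k)+\zeta(k+K)-\zeta(k+(1-\omega)K)-\zeta(k+\omega K)\le-1 .$$

Integrate over $-N\le k\le k_1$. By (S.6), for each fixed $s$,

$$\int_{-N}^{k_1}\{\zeta(k+s)-\zeta(k)\}\,dk=-s\,\zeta(-N)+O(1).$$

Since $K=(1-\omega)K+\omega K$, the integral of the left side stays bounded as $N\to\infty$. The integral of the right side tends to $-\infty$, a contradiction.

*Case $\omega=1$.* Here $W(y+u)Q(u)\,du/Z(y)$ converges weakly to a probability measure. So $W(y+u)\,du/Z(y)$ converges vaguely to a nonzero measure. Comparing $y$ with $y+h$ shows that every translate of this limit is a multiple of it. The limit is therefore $Ce^{\gamma u}du$, and $Z(y+h)/Z(y)\to e^{\gamma h}$ locally uniformly in $h$.

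After a tilt, which preserves (S.6), $Q$ is the density of a random variable $U$, and

$$G(v)=\mathbb EF(v+U),\qquad \frac{Z(y+h)}{Z(y)}\to1,\qquad \Delta_y(u):=\frac1{Z(y)}\int_y^{y+u}W\to u. \tag{S.9}$$

The variable $U$ has an exponential moment because $G$ does. By (S.6) and (S.9),

$$\bar Q(u)=e^{-\rho u+o(u)}\qquad\text{as } u\to\infty. \tag{S.10}$$

We will contradict (S.10) by showing that $U$ is normal.

First, $W$ is integrable at $-\infty$. Integrating (S.3), multiplied by $Z$, over a window of $y$ values gives

$$\int F(r)W(r)\bar Q(r-y)\,dr\lesssim D(y).$$

For fixed $r$, eventually $\bar Q(r-y)\gtrsim D(y-r)$, with a constant independent of $r$. Moreover $D(y-r)/D(y)\to e^{-\rho r}$. Fatou's lemma gives $\int F(r)W(r)e^{-\rho r}dr<\infty$. Since $\rho=\rho_F$, the function $F(r)e^{-\rho r}$ is bounded away from zero on $r\le0$. Thus $W$ is integrable at $-\infty$, and by (S.9) so is $Z$.

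Now write the equality in (S.8) as

$$\mathbb E[\{F(v+U)-G(v)\}W(y+U)]=Z(y)\,[G\{v+\delta(v-y)\}-G(v)] .$$

Integrate over $y\le Y$ and divide by $Z(Y)$. Since $F(v+U)-G(v)$ has mean zero and $\delta\ge0$, we obtain, as $Y\to-\infty$,

$$\mathbb E[\{F(v+U)-G(v)\}\Delta_Y(U)]=\{G'(v)+o(1)\}\,\frac{I(v,Y)}{Z(Y)},\qquad I(v,Y)=\int_{-\infty}^YZ(y)\,\delta(v-y)\,dy. \tag{S.11}$$

The left side converges to $\operatorname{Cov}\{F(v+U),U\}$. To justify this, split the expectation at $U=-Y$. For $u\le -Y$, iteration of (S.9) gives $|\Delta_Y(u)|\le C_\eta e^{\eta|u|}$ for every $\eta>0$, so dominated convergence applies. The remaining part is at most

$$\frac1{Z(Y)}\left\{\Pr(U>-Y)\int_{-\infty}^0W+\int_{-\infty}^YZ(y)P_y(r>0)\,dy\right\}.$$

The expression in braces is exponentially small in $|Y|$, by the exponential moment of $U$ and (S.7). Since $Z(Y)=e^{o(|Y|)}$, this part tends to zero.

Taking $v=0$ in (S.11) now shows that $I(0,Y)/Z(Y)$ has a finite positive limit $\sigma^2$. By (S.9) and a change of variable, $I(v,Y)\sim I(0,Y-v)$. So $I(v,Y)/Z(Y)\to\sigma^2$ for every $v$, and

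$$\operatorname{Cov}\{F(v+U),U\}=\sigma^2G'(v)\qquad\text{for all } v .$$

Multiply by $e^{-zv}$, with $z>0$ small, and integrate over $v$. After cancelling $\int e^{-zv}dF(v)$, this gives

$$\operatorname{Cov}(e^{zU},U)=\sigma^2z\,\mathbb Ee^{zU}.$$

The cumulant generating function of $U$ is therefore quadratic, and $U$ is normal. This contradicts (S.10). Both cases are impossible, so $d=0$.

**Step 4: the representation.** Any limit $\Pi$ from Step 1 provides a measure $\mu(dr)=\Pi(dr)/W(r)$ of the required kind.

Now let $\mu$ be any such measure, with its sequence $y_n$, and fix $h$. The measures $\nu_{y_n+h}$ are constant multiples of measures converging vaguely to $W(r)\mu_h(dr)$, where $\mu_h$ is $\mu$ shifted by $h$. Along a subsequence they also converge to a nonzero $\Pi$ satisfying (S.5) with $d=d'=0$. Hence $\Pi$ is a positive multiple of $W\mu_h$, and (S.4) follows. ∎

## S3 Derivation of Theorems 1, 2 and 3

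*Theorem 1(a).*

**The transformations are affine.** We first show that each $m_j$ is an affine function of $m$. If $p>3$, condition on all factors except $X_j$ and two others. For almost every conditioning value the assumptions hold with $p=3$, and the transformations change only by additive constants. So assume $p=3$, label the factor in question 2, and use the factorization in Lemma 2(b).

Multiply each reduced model by a positive constant so that

$$\theta_1=c_1(y+u_2),\qquad \theta_2=c_2(y+u_1),\qquad \theta_{12}=c_{12}\,y,\qquad c_1,c_2,c_{12}\in\{-1,1\}.$$

Omitting factor $i\in\{1,2\}$ from the enhanced model gives the product nesting

$$\int F(m+r)\,W(r)Q_i(r-y)\,dr=Z_i(y)\,F_i(m_i+c_iy). \tag{S.12}$$

Here $y$ is a free real variable, and all transformations are evaluated at the same time $t$.

Integrating $u_i$ out of $f$ replaces $W(r)Q_i(u_i)$ by $Z_i(y+u_k)$, where $k$ is the other member of $\{1,2\}$. So omitting factor $k$ next gives

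$$\int F_i(m_i+c_is)\,Z_i(s)Q_k(s-y)\,ds=Z_{12}(y)\,F_{12}(m_{12}+c_{12}y). \tag{S.13}$$

In the variables $c_is$ and $c_iy$, this is again a product nesting, with sign $c_ic_{12}$.

Suppose that $m_2$ is not affine in $m$. By Lemma 1(c), $F_2$ has an exponential tail. Replacing $(T,\boldsymbol X)$ by $(1/T,-\boldsymbol X)$ if necessary, we may assume it is the left tail. By Lemma 1(b), the left tail of $F_{12}$ is exponential too. Denote the two rates by $\rho_2$ and $\rho_{12}$.

Lemma 4 applies to (S.12) with $i=2$. It gives $c_2=1$ and the bounds of Lemma 4(a) for $Z_2$ and $Q_2$. By Lemma 3(c), $\log W$ is not affine. By Lemma 3(b), neither $\log Z_1$ nor $\log Z_2$ is affine. Lemma 3(a) now has two consequences.

- The function $m_{12}$ is not affine in $m_2$. Otherwise $\log Z_2$ would have degree two, contrary to $Z_2(y+1)\asymp Z_2(y)$.
- The function $m_{12}$ is not affine in $m_1$. Otherwise $\log Q_2$ would have degree two, contrary to $\bar Q_2(u+1)\asymp\bar Q_2(u)$.

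Thus Lemma 4 applies to both versions of (S.13). The version with $i=2$ gives $c_{12}=1$, and the version with $i=1$ then gives $c_1=1$.

The nesting (S.12) with $i=2$ and the nesting (S.13) with $i=1$ contain the same function $Q_2$. One measure $\mu$ in Lemma 4(b) therefore serves for both. Using (S.4) for the latter, then (S.12) with $i=1$, and then (S.4) for the former, we find for some $0<C<\infty$ that

$$
\begin{aligned}
C\,e^{\rho_{12}m_{12}}&=\int F_1(m_1+s)\,Z_1(s)\,\mu(ds)\\
&=\int Q_1(h)\int F(m+s+h)\,W(s+h)\,\mu(ds)\,dh\\
&=e^{\rho_2m_2}\int Q_1(h)\,a(h)\,dh .
\end{aligned}
$$

All integrands are nonnegative, so the interchange is valid. Hence $m_{12}$ is affine in $m_2$, contradicting the first consequence above. It follows that $m_2$ is affine in $m$.

**The factors are normal-independent.** Return to general $p$. By Lemma 1(a), for each $j$ there is a linear form

$$\eta_j(\boldsymbol x)=x_j+\sum_{k\ne j}b_{jk}x_k$$

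such that $U_j=\eta_j(\boldsymbol X)$ is independent of $\boldsymbol X_{-j}$. Thus $L=q_j(\eta_j)+g_j(\boldsymbol x_{-j})$, where $q_j$ is the log density of $U_j$. For $k\ne j$,

$$b_{jk}\,q_j''(\eta_j)=\partial_j\partial_kL=b_{kj}\,q_k''(\eta_k).$$

Let $J$ be the set of $j$ for which $U_j$ is normal. If $j\notin J$, then $q_j''$ is not constant. If in addition $b_{jk}\ne0$, the display forces $\eta_k$ to be proportional to $\eta_j$. Both forms then vanish at $\boldsymbol v=\boldsymbol e_k-b_{jk}\boldsymbol e_j$, so

$$\partial_{\boldsymbol v}^2L=\partial_{\boldsymbol v}\{q_k'(\eta_k)-b_{jk}q_j'(\eta_j)\}=0 .$$

This contradicts the integrability of $f$. Hence, for $j\notin J$, the factor $X_j=U_j$ is independent of all the others. For $j\in J$ the derivative $\partial_jL$ is affine, so the log density of $\boldsymbol X_J$ is quadratic. Thus $\boldsymbol X$ is normal-independent.

It remains to treat the transformation of a model omitting two factors, whose index we denote by $\theta$. By part (b) below, $R$ is a linear form $\Lambda$ in the retained factors plus an independent residual. Substitution in (S.1) gives $\psi(m+\Lambda(\boldsymbol x))=\psi(m)+\theta(\boldsymbol x)$. Since $\theta\ne0$, we have $\Lambda\neq0$, and $\psi$ is affine. ∎

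*Theorem 1(b).* Regress the omitted normal factors on the retained normal factors. The residuals and the omitted factors outside $J$ are jointly independent of $\boldsymbol X_A$. So $R=\Lambda(\boldsymbol X_A)+U$, with $\Lambda$ linear and $U$ independent of $\boldsymbol X_A$. Then (2) holds with $m_A=m$ and $\epsilon_A=\epsilon-U$. ∎

*Theorem 2.* For a set $B$ of one or two omitted factors, let $U_B$ be the residual just defined. The transformations are affine, so $\epsilon-U_B$ has the law of $s_B\epsilon$ plus a constant, for some $s_B>0$. Comparing variances gives $s_B>1$. The cumulants of order $n\ge2$ satisfy

$$k_n(-U_B)=(s_B^n-1)\,k_n(\epsilon). \tag{S.14}$$

If some $U_j$ is normal, this gives $k_n(\epsilon)=0$ for all $n\ge3$. Otherwise the factors are independent and $U_{12}=U_1+U_2$, so

$$k_n(\epsilon)\,(s_{12}^n+1-s_1^n-s_2^n)=0 .$$

The case $n=2$ gives $s_{12}^2+1=s_1^2+s_2^2$. Strict convexity of $t^{n/2}$ then makes the bracket positive for every $n\ge3$, and again $k_n(\epsilon)=0$.

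Since $\epsilon$ has an exponential moment, it is normal. By (S.14) every $U_j$ is normal, so $J$ contains all the factors. ∎

*Theorem 3.* Suppose the projected index is sufficient for every single omission. Lemma 2(a), with $\theta_j=r-x_j$, gives $\partial_j(\partial_k-\partial_l)L=0$ for distinct $j,k,l$. Since $p\ge3$, all mixed second derivatives of $L$ are equal, and their common value is annihilated by every $\partial_k-\partial_l$. This value is therefore $H''(r)$, where $H$ is continuous as in Lemma 2(b). All mixed derivatives of $L-H(r)$ vanish, which gives (3).

Conversely, assume (3) and put $y=\sum_{j\in A}x_j$. The density of $R$ given $\boldsymbol X_A$ is proportional to $W(r)Q_B(r-y)$, where $Q_B$ is the convolution of the omitted $Q_j$. It depends only on $y$, so the projected index is sufficient.

If the $Q_j$ are log-concave, so is $Q_B$. These conditional densities then have a monotone likelihood ratio in $y$, and $T$ is stochastically decreasing in $y$. As noted in Section 2, the projected index therefore maximizes the concordance probability. ∎
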